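# Tight convergence rates of distributed two-time-scale methods over intermittently connected clustered networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-time-scale consensus method of Pham, Doan and Nguyen on a network of $r$ clusters, whose leaders use time-varying doubly stochastic weights and communicate with a common delay $\tau$. The known guarantee requires the leaders' graph to be undirected and connected at every step, restricts the slow step size $\beta$, and contains an error term that does not vanish.

We prove exponential convergence to exact consensus for all step sizes in $(0,1)$, on directed graphs whose union over any $B$ consecutive steps is strongly connected. If the self-weights and all other positive weights of the leaders are at least $\alpha$, their time constant is at most an absolute constant times
$$
r^2\Big(\tau+\frac1\beta\Big)\Big(\frac B\alpha+\frac{\beta^2}{1-\beta}\min\{B-1,\tau\}^2\Big).
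$$
For $r\ge5$ and $\alpha\le1/3$, we prove a lower bound that matches this formula in all five parameters, up to an absolute constant. In this range the step size $\beta=1/(\tau+2)$, which uses no information about the graphs, is order optimal. We also give a bound in terms of a time-averaged spectral gap. It is tight when that gap is small and the number of clusters is unrestricted.

## I. Introduction

Many networks consist of well-connected groups of agents joined by a few long links. Teams of robots at distant sites and regional power grids are typical examples. The long links tend to be slow and are often only intermittently available. This paper asks how these two defects together affect the time needed to reach agreement.

Pham, Doan and Nguyen [1] proposed a method in which the followers in each cluster track a leader with step size $\gamma$, while the leaders average delayed values with step size $\beta$. They assume that the leaders' graph is undirected and connected at all times, and that the second singular values of its weight matrices are at most $\delta<1$. For $\beta<1-\delta^{1/\tau}$, their main theorem bounds the error by a constant proportional to $\beta/\gamma$ plus geometric terms. The term due to the leaders has ratio
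$$
\eta=1-\beta+\delta\beta(1-\beta)^{-\tau}.
$$
Their analysis follows that of Doan, Beck and Srikant [2] for a fixed graph. Dutta, Boker and Doan [3] later obtained rates for fixed clustered networks without delays.

For intermittent connectivity *without delays*, Nedić, Olshevsky, Ozdaglar and Tsitsiklis [4] showed that doubly stochastic averaging has worst-case time constant $\Theta(r^2B/\alpha)$. For fixed delays on a *fixed graph*, Tsianos and Rabbat [5] bounded the loss in spectral gap by a factor quadratic in the delay. When both defects are present, the bound of Nedić and Ozdaglar [6] applies. It allows more general weights and delays than ours, but is exponential in $r$, $B$ and $\tau$. Further convergence results under delays are given in [7], [8], and the interplay of delay and switching in synchronization is studied in [9]. We are not aware of a tight polynomial rate that covers both defects.

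**Contribution.** We determine the worst-case time constant of the method of [1] for doubly stochastic weights and a common constant delay. Theorem 1 removes the residual error and the step-size restriction of [1], and allows directed graphs that are only jointly connected. Theorem 2 shows that the formula in the abstract is tight for $r\ge5$ and $\alpha\le1/3$, even with symmetric weights.

The second term of the formula vanishes if $\tau=0$ or $B=1$. It comes from switching that is synchronized with the delay, and a small step size suppresses it. Both theorems also have a spectral version, whose lower bound requires a small gap and a suitably chosen number of clusters. Finally, for $\beta=1/(\tau+2)$, the bound $O(r^2B(\tau+1)/\alpha)$ remains valid when the common delay varies arbitrarily in $\{0,\dots,\tau\}$.

Section II recalls the method. Section III proves the upper bounds, and Section IV constructs networks that attain them.

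## II. Distributed two-time-scale consensus methods

There are $r\ge2$ clusters. Cluster $a$ has a leader with state $x_\ell^a\in\mathbb R^d$ and followers $i\in\mathcal V^a$ with states $x_i^a\in\mathbb R^d$. Every follower hears its own leader. Messages between leaders are delayed by an integer $\tau\ge0$. The followers use weights $W^a=[w^a_{ij}]$, and the leaders use weights $V(k)=[v_{ab}(k)]$.

**Algorithm 1** (from [1]). Choose $\beta,\gamma\in(0,1)$ and arbitrary initial states, and set $x_\ell^a(k)=x_\ell^a(0)$ for $-\tau\le k<0$. For $k=0,1,\dots$, compute
$$
x_i^a(k+1)=(1-\gamma)\sum_{j\in\mathcal V^a}w_{ij}^ax_j^a(k)+\gamma x_\ell^a(k),\tag{1}
$$
$$
x_\ell^a(k+1)=(1-\beta)x_\ell^a(k)+\beta\sum_{b=1}^rv_{ab}(k)x_\ell^b(k-\tau).\tag{2}
$$

**Remark 1.** Neither the updates nor the initialization differ from [1]. In particular, the sum in (2) includes the leader's own delayed value.

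## III. Main results

We first reduce the problem to the leaders. We then introduce an energy that decreases when neighboring leaders disagree and when a leader's state moves. The main step is to show that these two losses control the whole error, even if the graph is disconnected at every step.

**Assumption 1.** Each $W^a$ is row stochastic and each $V(k)$ is doubly stochastic.

We need only one of the next two assumptions. In both, $B\ge1$ is an integer.

**Assumption 2.** The diagonal entries and all other positive entries of $V(k)$ are at least $\alpha>0$. For every $k\ge0$, the arcs $(a,b)$ with $v_{ab}(t)>0$ for some $t\in[k,k+B-1]$ form a strongly connected graph on the leaders.

**Assumption 3.** There is $g\in(0,1]$ such that, for all $k\ge0$ and all $z\perp\mathbf 1$,
$$
\frac1B\sum_{t=k}^{k+B-1}\|V(t)z\|^2\le(1-g)\|z\|^2 .
$$

The setting of [1] satisfies all three assumptions with $B=1$ and $g=1-\delta^2$. Put
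$$
\mu=\tau+\frac1\beta,\qquad \kappa=\frac{\beta^2}{1-\beta},\qquad m=\min\{B-1,\tau\},
$$
$$
T_{\rm con}=r^2\mu\Big(\frac B\alpha+\kappa m^2\Big),\qquad T_{\rm gap}=\frac\mu g\big(1+\kappa(B-1)^2\big).
$$

By Assumption 1 and the initialization, the leaders' average equals $x^\star=\frac1r\sum_ax_\ell^a(0)$ at all times. Let $Y(k)$ be the matrix with rows $(x_\ell^a(k)-x^\star)^T$, and let $\|Y(k)\|$ be its Frobenius norm. Let $\Delta^a(k)=\max_i\|x_i^a(k)-x^\star\|$.

**Lemma 1.** *Let Assumption 1 hold. If $\lambda\ge1-\gamma/2$ and $\|Y(k)\|\le K\lambda^k$ for all $k\ge0$, then*
$$
\Delta^a(k)\le(1-\gamma)^k\Delta^a(0)+2K\lambda^k .
$$

*Proof.* By (1), $\Delta^a(k+1)\le(1-\gamma)\Delta^a(k)+\gamma K\lambda^k$. The claim follows by induction, since $2(1-\gamma)+\gamma\le2\lambda$. ∎

The columns of $Y$ evolve separately and their squared norms add. It therefore suffices to study one column $y$, which satisfies
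$$
y(k+1)=(1-\beta)y(k)+\beta V(k)y(k-\tau),\qquad y(k)\perp\mathbf 1.\tag{3}
$$
By double stochasticity,
$$
D_k(z):=\|z\|^2-\|V(k)z\|^2=\sum_{a,b}v_{ab}(k)\big(z_b-(V(k)z)_a\big)^2\ge0.\tag{4}
$$
Define
$$
f(k)=\|y(k)\|^2,\qquad s(k)=D_k(y(k-\tau)),\qquad q(k)=\|y(k+1)-y(k)\|^2,
$$
and, for $n\ge0$, let $S_n=\sum_{k\ge n}s(k)$ and $Q_n=\sum_{k\ge n}q(k)$. Our energy is
$$
L(k)=\frac{f(k)}\beta+\sum_{j=1}^\tau f(k-j).
$$
It has the standard Lyapunov–Krasovskii form, which [2] applies to the network average.

**Lemma 2.** *Under Assumption 1, $L(k)-L(k+1)=s(k)+q(k)/\kappa$. Hence $L$ is nonincreasing, $S_n\le L(n)$, and $Q_n\le\kappa L(n)$.*

*Proof.* Let $z=V(k)y(k-\tau)$. Then
$$
f(k+1)=(1-\beta)f(k)+\beta\|z\|^2-\beta(1-\beta)\|z-y(k)\|^2 .
$$
Since $\|z\|^2=f(k-\tau)-s(k)$ and $q(k)=\beta^2\|z-y(k)\|^2$, this reads
$$
f(k+1)=(1-\beta)f(k)+\beta f(k-\tau)-\beta\big(s(k)+q(k)/\kappa\big).\tag{5}
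$$
Substituting into $L(k+1)$ gives the identity. The remaining claims follow by summation, as $L\ge0$. ∎

The next lemma bounds the error by the losses. Step 2 of its proof extends the cut argument of [4, Lemma 4], replacing the value of each node by the interval spanned by its recent values. Step 3 is a persistence-of-excitation estimate of the kind used for gradient flows; see [10].

**Lemma 3.** *Let Assumption 1 hold and let $n\ge0$. Under Assumption 2,*
$$
\sum_{k\ge n+\tau}f(k)\le r^2\Big(\frac B\alpha S_n+\frac{m^2}2Q_n\Big).\tag{6}
$$
*Under Assumption 3,*
$$
\sum_{k\ge n}f(k)\le\frac2g\big(S_n+(B-1)^2Q_n\big).\tag{7}
$$

*Proof.* Suppose first that Assumption 2 holds. Let $\omega_a(t)$ be the diameter of the set $\{y_b(t-\tau):v_{ab}(t)>0\}$, which contains $y_a(t-\tau)$. Keeping the two extreme values in each row of (4) gives
$$
\sum_a\omega_a(t)^2\le\frac2\alpha s(t).\tag{8}
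$$
We also use the following fact. If $z\perp\mathbf 1$ has all its entries in an interval of length $R$ with midpoint $c$, then
$$
\|z\|^2\le\|z-c\mathbf 1\|^2\le rR^2/4.\tag{9}
$$

*Step 1: a bound involving $B-1$.* Fix $k\ge0$. By Assumption 2, there is a simple path $a_0,\dots,a_l$ from a largest to a smallest entry of $y(k)$, together with times $t_i\in[k,k+B-1]$, such that $v_{a_{i-1}a_i}(t_i+\tau)>0$ for $1\le i\le l$. Set $t_0=t_{l+1}=k$. The range of $y(k)$ is
$$
R=\sum_{i=1}^l\big(y_{a_{i-1}}(t_i)-y_{a_i}(t_i)\big)+\sum_{i=0}^l\big(y_{a_i}(t_i)-y_{a_i}(t_{i+1})\big).
$$
The $i$th term of the first sum has modulus at most $\omega_{a_{i-1}}(t_i+\tau)$. The $i$th term of the second is, up to sign, a sum of at most $B-1$ consecutive increments of $y_{a_i}$. The nodes $a_i$ are distinct, and there are fewer than $2r$ terms in all. Thus Cauchy–Schwarz, (8) and (9) give
$$
f(k)\le r^2\Big(\frac1\alpha\sum_{j=0}^{B-1}s(k+\tau+j)+\frac{B-1}2\sum_{j=0}^{B-2}q(k+j)\Big).
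$$
Summing over $k\ge n$ proves (6) with $B-1$ in place of $m$.

*Step 2: a bound involving $\tau$.* Fix $k\ge\tau$. Let $J_a$ be the smallest interval containing $y_a(k-\tau),\dots,y_a(k)$. By Cauchy–Schwarz, the lengths of these intervals satisfy
$$
\sum_a|J_a|^2\le\tau\sum_{j=1}^\tau q(k-j).
$$
Let $J$ be the convex hull of $\bigcup_aJ_a$. The set $J\setminus\bigcup_aJ_a$ consists of at most $r-1$ disjoint open intervals, which we call holes.

A hole $O$ divides the leaders into two nonempty groups, according to whether $J_a$ lies above or below it. Let $t\ge k$ be the first time at which $v_{ab}(t)>0$ for some $a,b$ in different groups. Then $t\le k+B-1$. Assign $O$ to one such pair $(t,a)$.

The updates at times $k,\dots,t-1$ take convex combinations within each group. By induction, each group stays on its own side of $O$ throughout $[k-\tau,t]$. In particular, $O$ lies between $y_a(t-\tau)$ and $y_b(t-\tau)$. Since the holes are disjoint, those assigned to $(t,a)$ have total length at most $\omega_a(t)$. By (8),
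$$
\sum_O|O|^2\le\frac2\alpha\sum_{j=0}^{B-1}s(k+j).
$$
Now $|J|\le\sum_a|J_a|+\sum_O|O|$, a sum of fewer than $2r$ terms. Cauchy–Schwarz and (9) yield
$$
\max_{0\le j\le\tau}f(k-j)\le r^2\Big(\frac1\alpha\sum_{j=0}^{B-1}s(k+j)+\frac\tau2\sum_{j=1}^\tau q(k-j)\Big).\tag{10}
$$
Summing over $k\ge n+\tau$ proves (6) with $\tau$ in place of $m$. Together with Step 1, this proves (6).

*Step 3.* Suppose now that Assumption 3 holds. Each $D_t$ is a nonnegative quadratic form bounded by $\|\cdot\|^2$. Therefore
$$
gBf(k)\le\sum_{j=0}^{B-1}D_{k+\tau+j}(y(k))\le2\sum_{j=0}^{B-1}\Big(s(k+\tau+j)+\|y(k+j)-y(k)\|^2\Big).
$$
Each squared norm on the right is at most $(B-1)\sum_{i=0}^{B-2}q(k+i)$. Summing over $k\ge n$ gives (7). ∎

To pass from sums to rates, we use a classical lemma [11, Theorem 8.1], whose short proof we recall.

**Lemma 4.** *Let $H>0$, and let $\xi(k)\ge0$ be nonincreasing with $\sum_{k\ge n}\xi(k)\le H\xi(n)$ for all $n\ge0$. Then $\xi(k)\le e^{1-k/H}\xi(0)$.*

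*Proof.* The function $U(t)=\int_t^\infty\xi(\lfloor x\rfloor)\,dx$ satisfies $U\le-HU'$ almost everywhere, so $U(t)\le H\xi(0)e^{-t/H}$. For $k\ge H$, use $H\xi(k)\le U(k-H)$. For $k<H$, use monotonicity. ∎

These lemmas combine to give our first theorem.

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with any $\tau\ge0$ and any $\beta,\gamma\in(0,1)$. Suppose either that Assumption 2 holds and $T=T_{\rm con}$, or that Assumption 3 holds and $T=T_{\rm gap}$. Then, for all $k\ge0$,*
$$
\|Y(k)\|\le2\sqrt{1+\beta\tau}\;e^{-k/(8T)}\|Y(0)\|.\tag{11}
$$
*Moreover, with $\lambda=\max\{e^{-1/(8T)},1-\gamma/2\}$, every follower satisfies*
$$
\|x_i^a(k)-x^\star\|\le(1-\gamma)^k\Delta^a(0)+4\sqrt{1+\beta\tau}\;\lambda^k\|Y(0)\|.\tag{12}
$$

*Proof.* In either case, the definition of $L$ and Lemmas 2 and 3 give
$$
\sum_{k\ge n+2\tau}L(k)\le\mu\sum_{k\ge n+\tau}f(k)\le2TL(n).
$$
Since $L$ is nonincreasing and $\tau\le\mu\le T$, it follows that $\sum_{k\ge n}L(k)\le4TL(n)$. By Lemma 4 and $L(0)=\mu f(0)$,
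$$
f(k)\le\beta L(k)\le(1+\beta\tau)\,e^{1-k/(4T)}f(0).
$$
This gives (11), and Lemma 1 then gives (12). ∎

**Remark 2.** We compare Theorem 1 with the main theorem of [1].

1. The left side of (12) is the quantity estimated in [1], and the term of order $\beta/\gamma$ is gone. Since $T\ge1/\beta$, we have $\lambda=e^{-1/(8T)}$ whenever $\gamma\ge\beta/4$. In the two-time-scale regime, all nodes therefore obey the leaders' rate.

2. For $\tau\ge1$ and $\delta>0$, the rate in [1] satisfies
$$
1-\eta\le\beta(1-\delta-\delta\beta\tau)\le\frac{(1-\delta)^2}{4\delta\tau}.
$$
As $\delta\to1$, its time constant is thus at least of order $\tau/(1-\delta)^2$. In the same setting, $\beta=1/(\tau+2)$ gives $T_{\rm gap}\le2(\tau+1)/(1-\delta)$.

3. In the setting of [1], better constants follow from the known discrete Halanay argument [12]. Let $\rho\in[1-\beta,1)$ solve $\rho=1-\beta+\beta\delta\rho^{-\tau}$. Then $\rho\le\eta$, and induction on (3) gives $\|Y(k)\|\le\rho^k\|Y(0)\|$. This argument needs every $V(k)$ to contract $\mathbf 1^\perp$, so it does not apply to disconnected graphs.

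4. For every $\beta$ we have $T_{\rm con}\ge r^2B(\tau+1)/\alpha$. For $\beta=1/(\tau+2)$ we have $\mu=2(\tau+1)$ and $\kappa\tau^2\le1$, so $T_{\rm con}\le4r^2B(\tau+1)/\alpha$.

With this last step size, the common delay need not be constant.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $\beta=1/(\tau+2)$. Replace the delay in (2) at time $k$ by any $\tau_k\in\{0,\dots,\tau\}$ common to all leaders. Then*
$$
\|Y(k)\|\le2\exp\Big(-\frac{\alpha k}{8r^2B(\tau+2)}\Big)\|Y(0)\|.
$$

*Proof.* The average is still $x^\star$. Define $s(k)$ and $\omega_a(k)$ using $y(k-\tau_k)$. Then (5) holds with $f(k-\tau_k)$, and the proof of (10) applies with $t-\tau_t$ in place of $t-\tau$. By (5), the sequence $F(k)=\max_{0\le j\le\tau}f(k-j)$ is nonincreasing.

Start a random walk at $K>n$. From $t+1$, it moves to $t$ with probability $1-\beta$ and to $t-\tau_t$ with probability $\beta$. Stop it when it enters $[n-\tau,n]$. Iterating (5) gives
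$$
0\le f(K)\le F(n)-\beta\sum_{t=n}^{K-1}\Pr(\text{the walk visits }t+1)\big(s(t)+q(t)/\kappa\big).
$$
Its steps have length at most $\tau+1$, so the walk visits $[t+1,t+1+\tau]$. From there it reaches $t+1$ with probability at least $(1-\beta)^\tau\ge1/e$. Letting $K\to\infty$ gives $S_n+Q_n/\kappa\le eF(n)/\beta$. By (10) and $\kappa\tau^2\le1$,
$$
\sum_{k\ge n}F(k)\le\Big(\tau+\frac{er^2B}{\alpha\beta}\Big)F(n)\le\frac{4r^2B(\tau+2)}\alpha F(n).
$$
Lemma 4 completes the proof. ∎

## IV. Worst-case examples

We now construct networks that attain the time constants of Theorem 1, up to an absolute factor. Throughout this section the delay is constant and $d=1$. The constructions rest on writing the delayed iteration as an average of undelayed iterations along random subsequences of the graphs.

Fix $k\ge0$. Let $G_1,G_2,\dots$ be independent, with $\Pr(G_i=j)=\beta(1-\beta)^j$ for $j\ge0$. Define the sampling times
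$$
t_1=k-1-G_1,\qquad t_i=t_{i-1}-\tau-1-G_i\quad(i\ge2).
$$
Their spacings have mean $\mu$ and variance $1/\kappa$. Let $n$ be the number of nonnegative $t_i$, and let $\nu=\nu(k)=\mathbb En$.

**Lemma 5.** *We have $\nu\le1+k/\mu$ and*
$$
y(k)=\mathbb E\big[V(t_1)\cdots V(t_n)\big]\,y(0).\tag{13}
$$
*Moreover, for every function $\phi\ge0$ with $\mathbb E\phi(G_1)<\infty$,*
$$
\mathbb E\sum_{i=2}^{n+1}\phi(G_i)=\nu\,\mathbb E\phi(G_1).\tag{14}
$$

*Proof.* For $-\tau\le k\le0$ the same definitions give $n=0$. Conditioning on whether $G_1=0$ shows that the right side of (13) satisfies the recursion (3), which proves (13). It also shows that
$$
\nu(k+1)=(1-\beta)\nu(k)+\beta\big(1+\nu(k-\tau)\big).
$$
The function $(k+\tau)/\mu$ solves this recursion and is nonnegative on $[-\tau,0]$, so it dominates $\nu(k)$. Finally, (14) is Wald's identity: the event $\{i\le n+1\}=\{t_{i-1}\ge0\}$ is independent of $G_i$. ∎

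Identify the leaders with $\mathbb Z_r$, where $r\ge5$. For $c\in\mathbb Z$, define
$$
(\Pi z)_a=z_{a-1},\qquad(R_cz)_a=z_{c-a},\qquad P_c=\frac{I+R_c}2,\qquad (u_c)_a=\sqrt{\frac2r}\cos\frac{\pi(2a-c)}r .
$$
The matrix $P_c$ averages the pairs $\{a,c-a\}$. It is a symmetric doubly stochastic projection. The vectors $u_c$ have unit norm and are orthogonal to $\mathbf 1$. The cosine addition formulas give
$$
\langle u_c,u_{c'}\rangle=\cos\frac{\pi(c-c')}r,\qquad P_cu_{c'}=\langle u_c,u_{c'}\rangle u_c,\qquad\Pi u_c=u_{c+2}.\tag{15}
$$
Every example starts from $y(0)=u_0$. We will use the inequalities $1-x\ge e^{-2x}$ on $[0,1/2]$ and $\cos x\ge e^{-x^2}$ on $[-2\pi/5,2\pi/5]$.

### A. Rarely active links

We begin with the example of [4, Proposition 2], shifted in time. Let $\alpha\le1/3$ and $A=(1-2\alpha)I+\alpha(\Pi+\Pi^{-1})$. Then $u_0$ is an eigenvector of $A$ with eigenvalue
$$
1-2\alpha\big(1-\cos(2\pi/r)\big)\ge e^{-80\alpha/r^2}.
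$$
Some residue class modulo $B$ contains, in expectation, at most $\nu/B$ of the times $t_1,\dots,t_n$. Set $V(t)=A$ on that class and $V(t)=I$ elsewhere. Assumption 2 holds. By (13) and Jensen's inequality,
$$
\|y(k)\|\ge e^{-\theta_1\nu},\qquad\theta_1=\frac{80\alpha}{r^2B}.\tag{16}
$$

### B. Switching synchronized with the delay

The second term of $T_{\rm con}$ requires a schedule in which successive samples tend to find the same disconnected graph.

**Lemma 6.** *Let $m\ge1$. One can label some of the times $t\ge0$ with elements of $\{-1,0,1\}$ so that the following hold.*

1. *Any $m+1$ consecutive times include two different labels.*
2. *If $N$ is the number of label changes along $t_1,\dots,t_n$, with unlabeled times skipped, then $\mathbb EN\le49\nu/(\kappa m^2)$.*

*Proof.* Suppose that $m\le6$. Label the residues modulo $\tau+1$ alternately $0$ and $1$, giving the last residue the label $-1$ if $\tau+1$ is odd. Consecutive times then have different labels. A change between $t_{i-1}$ and $t_i$ requires $G_i\ne0$. By (14), $\mathbb EN\le(1-\beta)\nu\le\nu/\kappa$, which suffices.

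Suppose now that $m\ge7$. Let $p=\lceil\mu/(m+1)\rceil$ and $h=\mu/(2p)$. Since $\mu>m+1$,
$$
\frac{m+1}4<h\le\frac{m+1}2,\qquad\text{and hence}\qquad h-1\ge\frac m7 .
$$
For $j\ge0$, give the time $\lfloor jh\rfloor$ the label $j\bmod2$. Every interval $[t,t+m+1)$ contains two consecutive multiples of $h$. This proves the first claim.

The process $M_i=t_i+i\mu$ is a martingale whose increments have variance $1/\kappa$. If $t_i=\lfloor jh\rfloor$, then
$$
M_i\in(j+2pi)h+(-1,0].
$$
Thus $|M_i-M_{i'}|\ge h-1$ whenever $t_i$ and $t_{i'}$ have different labels.

Let $i_0$ be the first labeled index, and let $i_{l+1}$ be the first labeled index after $i_l$ whose label differs from that of $i_l$. Set these indices equal to $n+1$ when they do not exist. They are stopping times bounded by $n+1\le k+1$. By orthogonality of martingale increments and (14),
$$
(h-1)^2\,\mathbb EN\le\sum_{l\ge0}\mathbb E(M_{i_{l+1}}-M_{i_l})^2\le\mathbb E(M_{n+1}-M_1)^2=\frac\nu\kappa .
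$$
This proves the second claim. ∎

Set $V(t)=P_c$ if $t$ has label $c$, and $V(t)=I$ if $t$ is unlabeled. The union of the graphs of $P_c$ and $P_{c'}$ contains a path from each $a$ to $a+c-c'$. It is therefore connected if $|c-c'|=1$. It is also connected if $\{c,c'\}=\{-1,1\}$, because $P_1$ joins $0$ to $1$. Since $m+1\le B$, Assumption 2 holds for every $\alpha\le1/2$.

By (15), $\langle u_0,V(t_1)\cdots V(t_n)u_0\rangle$ is a product of cosines. A repeated label contributes $1$, and a label change contributes at least $\cos(2\pi/r)$. The two ends together contribute at least $\cos^2(\pi/r)\ge e^{-1}$. By (13), Jensen's inequality and Lemma 6,
$$
\|y(k)\|\ge\exp\Big(-1-\frac{4\pi^2}{r^2}\mathbb EN\Big)\ge e^{-1-\theta_2\nu},\qquad\theta_2=\frac{2000}{r^2\kappa m^2}.\tag{17}
$$

### C. Networks with a prescribed spectral gap

Let $g\le2^{-11}$ and $\delta=\sqrt{1-g}$. The constant matrix $V=\delta I+(1-\delta)\mathbf 1\mathbf 1^T/r$ satisfies Assumption 3 and gives
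$$
\|y(k)\|=\mathbb E\delta^n\ge e^{-\theta_3\nu},\qquad\theta_3=g.\tag{18}
$$

For $B\ge2$ we need a second example. Let $r$ be the largest odd integer not exceeding $B/\sqrt{32g}$. Then $r\ge\frac78B/\sqrt{32g}\ge7B$. Let $c(t)$ be the distance from $t$ to $2(B-1)\mathbb Z$, and set
$$
V(t)=\Pi^{\,c(t+\tau+1)-c(t)}P_{2c(t)}.
$$

We first verify Assumption 3. Here $D_t(z)=\frac12(\|z\|^2-\langle z,R_{2c(t)}z\rangle)$. On any $B$ consecutive times, $c(t)$ takes $l$ consecutive integer values, where $(B+1)/2\le l\le B$. In particular $l\ge2$. Since $R_{2c}=\Pi^{2c}R_0$ and $r$ is odd, the average of the corresponding $l$ matrices $R_{2c}$ has norm on $\mathbf 1^\perp$ at most
$$
\max_{\pi/r\le x\le\pi/2}|\psi(x)|,\qquad\psi(x)=\frac{\sin lx}{l\sin x}=\frac1l\sum_{i=0}^{l-1}\cos\big((l-1-2i)x\big).
$$
For $\pi/r\le x\le\pi/l$, the bound $\cos w\le1-2w^2/\pi^2$ on $[-\pi,\pi]$ gives
$$
0\le\psi(x)\le1-\frac{2(l^2-1)}{3r^2}\le1-\frac{l^2}{2r^2}.
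$$
For $\pi/l\le x\le\pi/2$, we have $|\psi(x)|\le\pi/(2lx)\le1/2\le1-l^2/(2r^2)$. Summing over the window, for $z\perp\mathbf 1$,
$$
\sum_tD_t(z)\ge\frac{l^3}{4r^2}\|z\|^2\ge\frac{B^3}{32r^2}\|z\|^2\ge gB\|z\|^2 ,
$$
as required.

Next, (15) gives
$$
V(t)u_{2c'}=\cos\frac{2\pi(c(t)-c')}r\;u_{2c(t+\tau+1)}.
$$
Thus $\langle u_0,V(t_1)\cdots V(t_n)u_0\rangle$ is again a product of cosines, with all angles of modulus at most $2\pi/7$. The two ends contribute at least $\cos^2(2\pi/7)\ge e^{-1}$. For $2\le i\le n$ we have $t_i+\tau+1=t_{i-1}-G_i$. Since $c$ is $1$-Lipschitz, the corresponding angle has modulus at most $2\pi G_i/r$. Using $\mathbb EG_1^2\le2/\kappa$, (14) and Jensen's inequality, we obtain
$$
\|y(k)\|\ge\exp\Big(-1-\frac{8\pi^2\nu}{\kappa r^2}\Big)\ge e^{-1-\theta_4\nu},\qquad\theta_4=\frac{3400\,g}{\kappa(B-1)^2}.\tag{19}
$$

### D. Tightness of the rates

Taking the slower example from each pair gives our second theorem.

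**Theorem 2.** *Let $\tau\ge0$, $B\ge1$, $\beta\in(0,1)$ and $k\ge0$. In each case below, there are doubly stochastic matrices $V(t)$ and initial states with $Y(0)\ne0$ such that*
$$
\|Y(k)\|\ge e^{-3}\,e^{-3500k/T}\,\|Y(0)\|.
$$

*(a) Any $r\ge5$ and $0<\alpha\le1/3$ are given, and $T=T_{\rm con}$. The matrices are symmetric and satisfy Assumption 2.*

*(b) Any $0<g\le2^{-11}$ is given, and $T=T_{\rm gap}$. The matrices satisfy Assumption 3, and $r$ is chosen in terms of $B$ and $g$.*

*Proof.* We use $\min\{x/u,x'/u'\}\le(x+x')/(u+u')$ for positive numbers.

In case (a), let $\theta=\min\{\theta_1,\theta_2\}$, omitting $\theta_2$ if $m=0$. Then $\theta\le2080\mu/T_{\rm con}$ and $\theta\le\theta_1\le2$.

In case (b), let $\theta=\min\{\theta_3,\theta_4\}$, omitting $\theta_4$ if $B=1$. Then $\theta\le3401\mu/T_{\rm gap}$ and $\theta\le g\le2$.

By (16)–(19) and Lemma 5, the corresponding example satisfies $\|y(k)\|\ge e^{-1-\theta(1+k/\mu)}$, and the claim follows. ∎

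**Remark 3.** We record three consequences.

1. In the ranges of Theorem 2, consider the number of steps after which $\|Y(k)\|\le\varepsilon\|Y(0)\|$ is guaranteed on every admissible network. For $0<\varepsilon\le e^{-6}/(1+\beta\tau)$, this number is $\Theta(T\log(1/\varepsilon))$, with absolute constants.

2. By Remark 2, the best worst-case time constant over all $\beta$ in case (a) is $\Theta(r^2B(\tau+1)/\alpha)$, and $\beta=1/(\tau+2)$ attains it. For example, when $B=\tau+1$ and $\alpha=1/3$, this choice gives order $r^2(\tau+1)^2$, whereas $\beta=1/2$ gives order $r^2(\tau+1)^3$.

3. The condition $\beta<1$ cannot be dropped when $m\ge1$. The first labeling in Lemma 6 is admissible for every such $m$. With $\beta=1$ it gives $N=0$, so $\|y(k)\|\ge e^{-1}$ for all $k$.

## V. Conclusions and Future works

For doubly stochastic leader weights and a common delay, we have shown that the two-time-scale method reaches exact consensus on jointly connected directed networks, for all step sizes in $(0,1)$. In the ranges of Theorem 2, our bounds give its worst-case time constant up to an absolute factor. They also identify what a small step size contributes: it keeps the switching of the links from staying synchronized with the delay. We have not optimized the absolute constants, and we have not treated quantized messages or noisy links.
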